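# The Number of Communication Rounds for Sparse Regression and Structure Learning across Many Heterogeneous Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that cannot pool their records fit a joint model by exchanging messages in rounds. We study how many rounds this takes for an $s$-sparse linear model with $p$ coefficients, when only the pooled design is assumed to be well conditioned, with a fixed sparse condition number $\kappa>1$. Let $\Gamma$ bound the ratio of the signal norm to the error attainable from pooled data. Suppose that $\Gamma\ge\log p$, that $s$, $p/s$ and the number of sites exceed fixed powers of $\Gamma$, and that each site has at least $s$ observations. We prove that every protocol in which a site sends at most $sp/\mathrm{poly}(\Gamma)$ bits per round needs, in the worst case,
$$(1-o(1))\,\log\Gamma\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$
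rounds to reach the pooled error. The content of the messages and the computation are unrestricted. An algorithm that transmits only gradients matches the bound, including its constant.

Suppose further that $s$, $p/s$, the number of sites (at most $p$) and $\Gamma$ grow as arbitrary fixed powers of $p$, in place of the size conditions above. For any fixed $\gamma>0$ and every message length from $p\log^2p$ to $ps^{1-\gamma}$ bits, $\Theta(\log s)$ rounds are then necessary and sufficient for estimation and, under a minimal signal condition, for support recovery. With $ps^{1+\gamma}$ bits, a constant number of rounds suffices for estimation.

**Keywords:** Multi-site studies, communication complexity, sparse regression, support recovery, lower bounds.

## 1. Introduction

In a multicenter study, each exchange between the sites and the coordinating center may need review at every institution. The number of rounds can therefore decide whether an analysis is feasible. The length of the messages matters as well, because one round is enough if the sites may send their records.

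For sparse regression with identically distributed sites, Wang et al. (2017) and Jordan et al. (2019) reach the pooled rate in few rounds by letting one site's Gram matrix stand in for the pooled one. Duan et al. (2022) allow site-specific nuisance parameters. Zhao and Shen (2024) treat high-dimensional global and site-specific effects, and impose conditions on the pooled design alone. Their difference-of-convex (DC) algorithm recovers the support in $O(\log s)$ iterations. Each iteration solves a weighted Lasso problem by repeatedly exchanging gradients, and the number of exchanges is not bounded. This leaves open how much interaction structure learning requires under pooled assumptions, and whether better summaries than gradients could reduce it.

The lower bounds of Duchi et al. (2014) and Braverman et al. (2016) count total bits, at a scale that one gradient per site already meets. Acharya et al. (2022) separate interactive from noninteractive protocols for sparse mean estimation. Memory lower bounds for sparse detection problems appear in Garg et al. (2026) and in the preprint arXiv:2612.42591, where they approach sparsity times dimension.

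The closest work is Arjevani and Shamir (2015). They show that accelerated gradient descent is optimal for distributed quadratic minimization among algorithms satisfying a span condition. Without that condition they treat one round, and they ask for bounds on several rounds.

Sparsity adds a separate obstacle. Once the support is known, the sites can finish in one round by sending $s\times s$ matrices, which are shorter than a gradient when $s\ll\sqrt p$. Embedding a hard dense problem in $s$ known coordinates therefore proves nothing in this regime. A lower bound must keep part of the *support* hidden in every round, although each message is far longer than a description of that support. This paper proves such a bound.

Section 2 defines the model and the protocols, and Section 3 gives two algorithms. Section 4 states the lower bound. Section 5 states the upper bounds and the resulting round complexity, and Section 6 concludes. Proofs are in the appendices.

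### 1.1 Contributions

1. We prove a multi-round lower bound for arbitrary protocols (Theorem 4.1). Under the size conditions (3), it applies to messages of up to $sp/\mathrm{poly}(\Gamma)$ bits. For comparison, $s$ raw records consist of $sp$ numbers.

2. We give a gradient algorithm whose contraction factor per round is arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ under a sparse eigenvalue condition (Theorem 5.1). Under (3), this determines the number of rounds up to a factor $1+o(1)$.

3. For polynomially related problem sizes, we show that support recovery takes $\Theta(\log s)$ rounds with messages of $p\log^2p$ to $ps^{1-\gamma}$ bits. For estimation, the number of rounds falls from logarithmic to constant at message length $ps^{1+o(1)}$ (Corollary 5.3).

## 2. Heterogeneous Linear Model

Site $j\in\{1,\dots,K\}$ holds $n_j$ observations
$$Y_j=\mathbf X_j\beta+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I),\tag{1}$$
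with a fixed design $\mathbf X_j\in\mathbb R^{n_j\times p}$ known only to that site, and with independent errors. A site-specific effect is a coordinate of $\beta$ whose column vanishes at all other sites. Thus (1) contains the model of Zhao and Shen (2024).

Write $n=\sum_jn_j$, let $\mathbf X$ be the stacked design, and put
$$\widehat\Sigma=\mathbf X^T\mathbf X/n,\qquad A^0=\operatorname{supp}(\beta),\qquad e_n=\sigma\sqrt{s\log p/n}.$$
The quantity $e_n$ is the usual error rate with pooled data. Unmarked norms are Euclidean or spectral.

**Assumption 1 (Pooled sparse eigenvalues).** $\kappa^{-1}\|v\|^2\le v^T\widehat\Sigma v\le\|v\|^2$ whenever $\|v\|_0\le s\log p$.

**Assumption 2 (Signal).** $\|\beta\|_0\le s$ and $\|\beta\|\le\Gamma e_n$, where $\Gamma\ge2$.

An *instance* is a pair $(\mathbf X,\beta)$ satisfying both assumptions. The sizes and the parameters $s,\kappa,\sigma,\Gamma$ are known. Throughout,
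$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

An *$(r,b)$-protocol* has $r$ rounds. In each round, all sites simultaneously send $b$ bits each. A message may be any measurable function of the site's data, all messages from earlier rounds, and shared randomness. The server computes the output from the messages and the shared randomness. Broadcasts from the server are therefore free.

## 3. Distributed Algorithms

In a *gradient round*, the server broadcasts $x$, and site $j$ returns $\mathbf X_j^T(\mathbf X_jx-Y_j)/n$, rounded to $O(\log(Kp\Gamma))$ bits per entry. The sum is
$$g(x)=\widehat\Sigma(x-\beta)-\mathbf X^T\varepsilon/n+\text{rounding error}.\tag{2}$$
For an index set $J$, the vector $v_J$ equals $v$ on $J$ and is zero elsewhere.

**Algorithm 1** (Heavy-ball iteration with $\ell_0$ projection). Specify integers $r_0\ge1$ and $A\ge2$, and a constant $D$.

1. Set $x=0$.
2. Set $x_{-1}=x_0=x$ and $J_0=\operatorname{supp}(x)$. For $t=0,\dots,r_0-1$, obtain $g_t=g(x_t)$. Form $J_{t+1}$ by adding to $J_t$ the $sA^{r_0-t}$ remaining indices at which $|g_t|$ is largest, or all of them if fewer remain. Set
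$$x_{t+1}=x_t-(1+q)^2(g_t)_{J_{t+1}}+q^2(x_t-x_{t-1}).$$
3. Let $x$ keep the $s$ entries of $x_{r_0}$ of largest magnitude. Return to step 2 if the budget of rounds permits.
4. For support recovery, repeatedly replace $x$ by $x-g(x)$ and set to zero all entries of magnitude at most $D\sigma\sqrt{\log p/n}$.

This combines the momentum of Polyak (1964) with hard thresholding (Blumensath and Davies, 2009). The geometrically decreasing numbers of new indices make the truncation error small enough to preserve the accelerated rate.

**Algorithm 2** (Sketched Newton iteration). Specify $m_1$.

1. In the first round, site $j$ also sends $\Phi_j\mathbf X_j/\sqrt n$, rounded. Here $\Phi_j\in\mathbb R^{m_1\times n_j}$ has independent $N(0,1/m_1)$ entries. Let $\widetilde\Sigma$ be the Gram matrix of the sum of these matrices.
2. Starting at $x=0$, in each round replace $x$ by a minimizer over $\|x'\|_0\le s$ of
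$$\langle g(x),x'-x\rangle+\tfrac12(x'-x)^T\widetilde\Sigma(x'-x).$$

Algorithm 2 is the iterative Hessian sketch of Pilanci and Wainwright (2016) with an $\ell_0$ constraint. We use it only to show where the lower bound must stop.

## 4. A Lower Bound for All Protocols

**Theorem 4.1.** *Fix $\kappa>1$ and $q_0\in(0,q)$. There are $c,\Gamma_0>0$, depending only on $\kappa$ and $q_0$, with the following property. Suppose that*
$$\Gamma\ge\max(\Gamma_0,\log p),\quad \Gamma^{200}\le s\le \frac p{\Gamma^{200}},\quad K\ge\Gamma^{21},\quad \min_jn_j\ge s,\quad b\le\frac{sp}{\Gamma^{200}}.\tag{3}$$
*Let $r\le\Gamma-1$. Consider any $(r,b)$-protocol that outputs an estimate $\widehat\beta$ and a set $\widehat A$ of at most $p/\Gamma^{200}$ variables. There is an instance with*
$$\min_{i\in A^0}|\beta_i|\ge c\,q_0^r\,\Gamma\,\sigma\sqrt{\log p/n}$$
*on which, with probability at least $1-1/\Gamma$,*
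$$\|\widehat\beta-\beta\|\ge c\,q_0^r\,\Gamma e_n\qquad\text{and}\qquad A^0\not\subset\widehat A.$$

Thus, while $q_0^r\Gamma$ is large, even over-selection consistency fails, although every signal is far above the level needed with pooled data. The exponents in (3) are not optimized.

The hard instance hides the tridiagonal quadratic of Nesterov (2004) in sparse random directions $v_1,\dots,v_{r+1}$ of the design covariance. The response is correlated only with the covariate in direction $v_1$, that covariate is correlated with the one in direction $v_2$, and so on. As in pointer chasing (Nisan and Wigderson, 1993), we show that a round uncovers at most one direction. The proof alternates between two statements:

- If a site cannot locate the remaining directions, it cannot find the combinations of its records that would reveal them (Lemma B.4).
- If no site has found these combinations, the messages do not locate the later directions (Lemmas B.2 and B.3).

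Sparse perturbations of the design covariance were used for other lower bounds by Cai and Guo (2017). Testing a large set against many nearly orthogonal vectors comes from work on the gap-Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012). The use of high moments with truncation is in the spirit of Raz (2017).

**Remark 1.** The hard local designs have rank less than $s$, which pooled assumptions permit. The proof uses $n_j\ge s$ only through $n_j\ge m$, with $m$ defined in Appendix A. With exactly $\lceil\Gamma\rceil^{20}$ sites of $m$ observations each, the construction is an i.i.d. Gaussian sample with unknown covariance and $\|\beta\|\asymp\sigma$. The bound therefore also holds for such small homogeneous sites.

## 5. Convergence and Consistency Results

**Theorem 5.1.** *Fix $\kappa>1$ and $q_1\in(q,1)$. There are constants $r_0,A,D,C$, depending only on $\kappa$ and $q_1$, with the following property. If $p\ge C$ and $b\ge Cp\log(Kp\Gamma)$, then on every instance, with probability at least $1-C/p$:*

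1. *Steps 1–3 of Algorithm 1, given $r$ rounds, yield $\|x-\beta\|\le C(q_1^r\Gamma+1)e_n$.*
2. *If $\min_{i\in A^0}|\beta_i|\ge C\sigma\sqrt{\log p/n}$, steps 1–4 yield $\operatorname{supp}(x)=A^0$ within $C\log(\Gamma s)$ rounds.*

**Proposition 5.2.** *There is $C=C(\kappa)$ with the following property. Let $p\ge C$, $2\le\nu\le\Gamma$ and $b\ge C\nu^2sp\log p\,\log(Kp\Gamma)$. For a suitable $m_1$, on every instance, Algorithm 2 has error at most $Ce_n$ after $\lceil\log\Gamma/\log\nu\rceil$ rounds, with probability at least $1-C/p$.*

In the next statement, success means success with probability tending to one, uniformly over instances.

**Corollary 5.3.** *Fix $\kappa>1$ and $\gamma\in(0,1)$. Let $p\to\infty$ with $K\le p$ and $b\ge p\log^2p$.*

1. *Assume (3), and put $r^*=\log\Gamma/\log(1/q)$. Then $\lceil(1+\gamma)r^*\rceil$ rounds suffice for error $O(e_n)$. Every protocol with at most $(1-\gamma)r^*$ rounds has error $\Omega(\Gamma^{\gamma/2}e_n)$ on some instance, with probability tending to one.*
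2. *Assume instead that $p^\gamma\le s\le p^{1-\gamma}$, $K\ge s^\gamma$, $s^\gamma\le\Gamma\le s^{1/\gamma}$ and $\min_jn_j\ge s$. If $b\le ps^{1-\gamma}$, then $\Theta(\log s)$ rounds are necessary and sufficient for error $O(e_n)$. The same holds for support recovery under the signal condition of Theorem 5.1. If $b\ge ps^{1+\gamma}$, then $\lceil3/\gamma^2\rceil$ rounds suffice for error $O(e_n)$.*

## 6. Summary

With many sites and assumptions on the pooled design alone, gradients are asymptotically optimal messages in the worst case, in the regimes of Corollary 5.3. Longer messages do not change the order of the number of rounds until they approach the size of $s$ raw records.

Three questions remain open here. The lower bound needs the number of sites to grow with $\Gamma$. The exact constant is established only when $\Gamma$ is at most a small power of $s$ and $p/s$. Finally, the bound applies to inference that first recovers the support, as in Zhao and Shen (2024), but it does not cover tests of a prespecified coefficient that avoid selection.

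## A. Design Matrix of the Hard Instances

We use three standard facts (Wainwright, 2019, Chapters 2 and 6).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** An $N\times l$ standard Gaussian matrix has expected norm at most $\sqrt N+\sqrt l$. If $l\le N$, its singular values lie within $\sqrt l+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** For independent $X_i\ge0$, $\mathbb P(\sum_i(X_i-\mathbb EX_i)\le-t)\le\exp(-t^2/(2\sum_i\mathbb EX_i^2))$.

In Appendices A and B, the positive constants $c,C$ depend only on $(\kappa,q_0)$, and $\Gamma$ is sufficiently large. Put
$$M=\lceil\Gamma\rceil,\quad L=r+1\le M,\quad K_0=M^{20}\le K,\quad p'=\lfloor p/L\rfloor,\quad d=\lfloor s/M\rfloor.$$

Since $((1+q_0)/(1-q_0))^2<\kappa$, we can choose $t_0>0$ and $c_*\in(0,1)$ such that
$$t_+:=t_0(1+q_0)^2<1,\qquad c_*^2t_0(1-q_0)^2>1/\kappa.$$
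Let $T$ be $t_0$ times the $L\times L$ tridiagonal matrix with diagonal $(1+q_0^2,\dots,1+q_0^2,1)$ and adjacent entries $-q_0$. By Gershgorin's theorem, its spectrum lies in $[t_0(1-q_0)^2,t_+]$. The vector $\theta=(1,q_0,\dots,q_0^r)^T$ satisfies
$$T\theta=(t_0,0,\dots,0)^T.\tag{4}$$

Fix $L$ disjoint *layers* of $p'$ coordinates. Independently in each layer $u$, choose a uniform $d$-subset $S_u$. Put $S=\bigcup_uS_u$, $v_u=\mathbf 1_{S_u}/\sqrt d$ and $V=[v_1,\dots,v_L]$. Given $S$, a record $(x,y)$ has the law
$$x\sim N\big(0,\,I+V(T-I)V^T\big),\qquad z=V^Tx,\qquad y\mid x\sim N(\theta^Tz,1).\tag{5}$$
Set
$$m=\lfloor c_*^2(1-q_0^2)\Gamma^2s\log p/K_0\rfloor,\qquad N=K_0m.$$
For each $j\le K_0$, draw $m$ independent records, written $D_j=(X_j,y_j)$. We have $m\le s\le n_j$.

For $j\le K_0$, let $\mathbf X_j$ consist of $c_*\sqrt{n/N}\,X_j$ followed by zero rows. Let the other designs be zero, and put
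$$\beta=c_*^{-1}\sigma\sqrt{N/n}\;V\theta.$$
Conditionally on $(\mathbf X,\beta)$, the responses $\sigma y_j$, completed by pure noise on the zero rows, follow (1).

Assumption 2 holds because $dL\le s$ and $\|\theta\|^2\le(1-q_0^2)^{-1}$. The part of $\beta$ in layer $L$ is a multiple of $v_L$ with norm at least $cq_0^r\Gamma e_n$. Since $d\le s$, this also gives the stated bound on $\min_{A^0}|\beta_i|$.

For Assumption 1, let $l=\min(p,\lfloor s\log p\rfloor)$. Apply (F2) with $t=2\sqrt{l\log p}$ to each whitened set of $l$ columns. Outside an event of probability $2p^{-l}$, the relative errors of all singular values are at most $3\sqrt{l\log p/N}\le C\Gamma^{-1/2}$. The strict inequalities defining $c_*$ then give Assumption 1.

It is now enough to show that the conclusion of Theorem 4.1 fails with probability at most $CM^{-2}$ under this prior, since averaging then produces a fixed instance. We condition on the shared randomness and on the responses of the zero rows. This leaves a deterministic protocol with $K_0$ sites and inputs $D_1,\dots,D_{K_0}$.

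## B. Proof of Theorem 4.1

### B.1 Notation

Let $B=rK_0b$ be the total number of bits sent by these sites. By (3),
$$s\ge M^{190},\quad p\ge sM^{190},\quad \log p\le M,\quad B\le spM^{-170},\quad csM^{-18}\le m\le sM^{-17}.\tag{6}$$
Fix
$$\rho=M^{-5},\quad\delta=M^{-6},\quad\alpha=M^{-15},\quad\eta=M^{-17},\quad\epsilon=M^{-120},$$
$$R=M^3,\qquad k=\lfloor sM^{-30}\rfloor,\qquad h=\lfloor pM^{-140}\rfloor.$$
Write $x_{j,a}\in\mathbb R^m$ for column $a$ of $X_j$. All projections are orthogonal.

Let $\Pi_t$ be the transcript of the first $t$ rounds. For a possible value $\pi$, the *cell* $A_j(\pi)$ is the set of inputs on which site $j$, shown the earlier rounds of $\pi$, sends the messages that $\pi$ attributes to it. Then
$$\{\Pi_t=\pi\}=\bigcap_j\{D_j\in A_j(\pi)\}.\tag{7}$$
The cell $A_{j,t}=A_j(\Pi_t)$ is determined by $(\Pi_{t-1},D_j)$.

For one record and $1\le t\le r$, define
$$\tilde z^{(t)}=(z_t,\dots,z_L)-\mathbb E[(z_t,\dots,z_L)\mid y,z_1,\dots,z_{t-1}].$$
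By (4) and tridiagonality, only the first coordinate of this conditional mean can be nonzero. The covariance $T_t$ of $\tilde z^{(t)}$ satisfies $0\prec T_t\preceq t_+I$. Let $\widetilde Z_{j,t}$ be the matrix whose $m$ rows are these vectors at site $j$.

Put $\Psi=T^{-1}-I+\theta\theta^T$, so that $0\preceq\Psi\preceq CI$, and put
$$\zeta=\theta y-\Psi z=(I-T^{-1})z+\theta(y-\theta^Tz).$$
Then
$$\operatorname{Cov}(\zeta,z)=T-I,\qquad\operatorname{Cov}(\zeta,y)=T\theta,\qquad cI\preceq\operatorname{Cov}(\zeta)\preceq CI.$$
For $u>t$, it follows that $\zeta_u$ is independent of $(y,z_1,\dots,z_{t-1})$. Subtracting its zero conditional mean gives $\zeta_u=-\langle(\Psi_{ut},\dots,\Psi_{uL}),\tilde z^{(t)}\rangle$. Let $\zeta_{j,u}\in\mathbb R^m$ collect the values of $\zeta_u$ at site $j$. For every matrix $Q$,
$$\|Q\zeta_{j,u}\|\le C\|Q\widetilde Z_{j,t}\|_F\qquad(u>t).\tag{8}$$

Let $G_*$ be the event that $cm\le\|\zeta_{j,u}\|^2\le Cm$ and $\|x_{j,a}\|^2\le4m$ for all $j$, all $u$ and all $a\in S$. By (F2), for suitable constants, $\mathbb P(G_*^c)\le CK_0se^{-cm}\le M^{-100}$.

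### B.2 Deleting one active column

Fix a layer $u$, choose $a$ uniformly from $S_u$, and put $S^\circ=S\setminus\{a\}$. Call the columns of layer $u$ outside $S^\circ$ *free*. Given $S^\circ$, the index $a$ is uniform on the $p'-d+1\ge p'/2$ free columns.

The derivative in $x_a$ of the log density of (5) is $-x_a+\zeta_u/\sqrt d$. Hence, given $(S,a)$ and all other data, the vectors $x_{j,a}$ are independent Gaussian with covariance $(1+\Psi_{uu}/d)^{-1}I$ and means
$$\mu_j=\frac{\zeta_{j,u}+\Psi_{uu}x_{j,a}/\sqrt d}{\sqrt d\,(1+\Psi_{uu}/d)}.$$
The terms in $x_{j,a}$ cancel. Thus $\mu_j$ is a function of $S^\circ$, $y_j$ and the columns of $X_j$ in $S^\circ$.

Round $\mu_j$ to the grid $s^{-2}\mathbb Z^m$. Replace the result by zero if its norm exceeds $\lambda_*=C_1\sqrt{m/d}$, and call the outcome $\bar\mu_j$. For a large enough constant $C_1$, no replacement occurs on $G_*$, and
$$\|\sqrt d\,\bar\mu_j-\zeta_{j,u}\|\le C\sqrt{m/d}\qquad\text{on }G_*.\tag{9}$$
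By (6), $\lambda_*\le CM^{-8}$.

For $\vartheta\in\{0,1,2\}$, let $\mathbb P_\vartheta$ be obtained from $\mathbb P$ by redrawing each $x_{j,a}$ independently from $N(\vartheta\bar\mu_j,I)$. When no replacement occurs, the Kullback–Leibler divergence between the conditional laws of these columns under $\mathbb P$ and $\mathbb P_1$ is at most $N/s^4+CN/d^2\le CM^5/s$. Pinsker's inequality gives
$$d_{\rm TV}(\mathbb P,\mathbb P_1)\le M^{-80}.\tag{10}$$

Call $\omega_j=(S^\circ,\bar\mu_j)$ the *label* of site $j$. Over all layers, there are at most $p^s(3s^2)^m\le e^{CsM}$ labels of positive probability. For such a label $\omega=(S^\circ,\bar\mu)$, let $P_\omega$ be the conditional law of $D_j$ under $\mathbb P_0$. Let $w_\omega=\bar\mu/\|\bar\mu\|$, or a fixed unit vector if $\bar\mu=0$.

Write $\Omega=(\omega_j)_j$. The construction gives three properties.

- The law of $(\Omega,a)$ is the same under all $\mathbb P_\vartheta$.
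- Under $\mathbb P_0$, given $S^\circ$ and all the data, $a$ is uniform on the free columns.
- Under $\mathbb P_\vartheta$, given $(\Omega,a)$, the sites are independent. The density of $D_j$ with respect to $P_{\omega_j}$ is
$$\exp\big(\vartheta\langle\bar\mu_j,x_{j,a}\rangle-\vartheta^2\|\bar\mu_j\|^2/2\big).\tag{11}$$

### B.3 Directions revealed by a message

Let $\psi(x)=\min(x^2,R^2)$. Fix a cell $A$ and a label $\omega$. For an input $D$ with columns $x_i$, put $Z_i=\langle w_\omega,x_i\rangle$. Call a free column $i$ *predictable on* $A'\subset A$ if, for some real $\xi_i$,
$$\mathbb E_\omega[\psi(Z_i-\xi_i)\mid A']<1-\rho.$$
Start with $A'=A$ and repeat the following steps.

1. If $P_\omega(A')\le\epsilon P_\omega(A)$, stop and mark all free columns.
2. Otherwise, let $I$ be the set of predictable columns. If $|I|<\epsilon p'$, stop and mark the columns in $I$.
3. Otherwise, delete from $A'$ all inputs that *pass the test*
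$$\sum_{i\in I}\psi(Z_i-\xi_i)\le(1-\rho/2)|I|.\tag{12}$$

By Markov's inequality, each deletion multiplies $P_\omega(A')$ by at most $(1-\rho)/(1-\rho/2)\le1-\rho/2$. There are therefore at most $M^6$ deletions. Call the final set the *core* of $(A,\omega)$, and call $w_\omega$ the *direction* of its tests.

Over all labels, $A$ has at most $e^{CsM}$ tests, and they do not depend on the realized input. Given $D\in A$, greedily select tests of $A$ that $D$ passes, in a fixed order of preference. Require each new direction to have squared projection at most $\rho/8$ on the span of the earlier ones, and continue until no test can be added. Let $Q(A,D)$ be the projection onto the final span. By maximality,
$$\|Q(A,D)w_\omega\|^2\le\rho/8\quad\Longrightarrow\quad D\text{ lies in the core of }(A,\omega).\tag{13}$$
Put $Q_{j,t}=Q(A_{j,t},D_j)$. This is a function of $(\Pi_{t-1},D_j)$ alone.

**Lemma B.1.** *For all $j$ and $t$, $\mathbb P(\operatorname{rank}Q_{j,t}\ge k)\le e^{-s}$.*

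*Proof.* Fix $k$ tests whose directions $w_1,\dots,w_k$ meet the selection requirement. First let $X$ be a standard Gaussian matrix. Given $X^Tw_1,\dots,X^Tw_{l-1}$, the coordinates of $X^Tw_l$ are independent Gaussians with a common variance $\varsigma^2\in[1-\rho/8,1]$.

Each term of (12) then stochastically dominates $\psi(\varsigma g)$, where $g\sim N(0,1)$. Since $\psi(x)\ge x^2-x^4/(4R^2)$, this variable has mean at least $1-\rho/4$. Its second moment is at most 3. By (F3), the $l$th test is passed with conditional probability at most $\exp(-\rho^2\epsilon p'/96)$.

Because $\kappa^{-1}I\preceq T\preceq I$, the density of $X_j$ with respect to the standard Gaussian law is at most $\kappa^{Lm/2}$. A union bound over cells and sequences of tests bounds the required probability by
$$\kappa^{Lm/2}\,2^B\exp\{k(CsM-\rho^2\epsilon p'/96)\}.$$
By (6), the last factor is at most $\exp(-cspM^{-161})$, and the product is at most $e^{-s}$. ∎

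Let $G_0$ be the event that $G_*$ holds and all $Q_{j,t}$ have rank less than $k$. For $1\le\tau\le r$, put
$$G_\tau=G_0\cap\big\{\|Q_{j,t}\widetilde Z_{j,t}\|_F^2\le\delta m\ \text{ for all }j\text{ and }1\le t\le\tau\big\}.$$
Suppose that the deleted column lies in a layer $u>\tau$. On $G_\tau$, (8) and (9) give $\|Q_{j,t}w_{\omega_j}\|^2\le C(\delta+1/d)\le\rho/8$ for $t\le\tau$. By (13),
$$\text{on }G_\tau,\quad D_j\text{ lies in the core of }(A_{j,t},\omega_j)\text{ for all }j\text{ and }1\le t\le\tau.\tag{14}$$

### B.4 Later layers stay hidden

**Lemma B.2.** *Let $0\le\tau<u\le L$, let $a$ be uniform in $S_u$, and fix a site $i$. Let $\mathcal L$ be a set of at most $\epsilon p'$ columns determined by $(S^\circ,\Pi_\tau,D_i)$. Then $\mathbb P(a\in\mathcal L,\ G_\tau)\le CM^{-39}$.*

*Proof.* Let $E_{j,t}$ be the event that $D_j$ lies in the core of $(A_{j,t},\omega_j)$ and $a$ is unmarked. Let $F_{j,t}$ be the event that $D_j$ lies in this core and $a$ is marked. Let $E_{j,0}$ be the sure event.

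Consider the first round, if any, in which $a$ is marked at some site. By (14), the event in the lemma is covered by at most $1+rK_0\le M^{21}$ events of the form
$$E=H\cap\bigcap_{j\ne i'}E_{j,t}.$$
Here either $(H,i',t)=(\{a\in\mathcal L\},i,\tau)$, or $H=F_{i',t+1}$ with $t<\tau$. In both cases, $H$ is determined by $(S^\circ,a,\Pi_t,D_{i'})$.

We have $\mathbb P_0(H)\le3\epsilon$. Indeed, under $\mathbb P_0$, a set of at most $\epsilon p'$ columns determined by $S^\circ$ and the data contains $a$ with probability at most $2\epsilon$. Moreover, by (7), the law of $D_{i'}$ given $(\Omega,\Pi_{t+1})$ is $P_{\omega_{i'}}$ conditioned on its cell. So $D_{i'}$ lies in a core stopped at step 1 with probability at most $\epsilon$.

To transfer this bound to $\mathbb P_1$, fix $(\Omega,a)$ and $\pi$. The event $E\cap\{\Pi_t=\pi\}$ is a product set $\prod_jB_j$. Let $g_j(\vartheta)$ be the conditional probability of $B_j$ under $\mathbb P_\vartheta$. We claim that
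$$\prod_jg_j(1)\le2\Big(\prod_jg_j(0)\prod_jg_j(2)\Big)^{1/2}.\tag{15}$$

We may assume that all $g_j(0)>0$, and we may ignore sites with $\bar\mu_j=0$. Put $\lambda=\|\bar\mu_j\|$ and $Z=\langle w_{\omega_j},x_{j,a}\rangle$. Define $\xi$ by $e^{\lambda\xi}=\mathbb E_{\omega_j}[e^{\lambda Z}\mid B_j]$. By (11),
$$\frac{g_j(0)g_j(2)}{g_j(1)^2}=e^{-\lambda^2}\Big(1+\mathbb E_{\omega_j}\big[(e^{\lambda(Z-\xi)}-1)^2\mid B_j\big]\Big).\tag{16}$$
For $j=i'$, this is at least $e^{-\lambda_*^2}$. For $j\ne i'$ and $t=0$, it equals 1.

For $j\ne i'$ and $t\ge1$, the set $B_j$ is a core on which $a$ is not predictable. For all real $x$,
$$(e^{\lambda x}-1)^2\ge\big(1-e^{-\lambda\sqrt{\psi(x)}}\big)^2\ge\lambda^2(1-\lambda R)\psi(x).$$
Hence (16) is at least
$$e^{-\lambda^2}\{1+\lambda^2(1-\lambda R)(1-\rho)\}\ge\exp\{-\lambda^2(\lambda R+\rho+\lambda^2)\}.$$
Since $K_0\lambda_*^2(\lambda_*R+\rho+\lambda_*^2)\le C/M$, multiplying over the sites proves (15).

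Sum (15) over $\pi$ and average over $(\Omega,a)$. The Cauchy–Schwarz inequality gives
$$\mathbb P_1(E)\le2\sqrt{\mathbb P_0(E)\mathbb P_2(E)}\le2\sqrt{3\epsilon}.$$
A union bound and (10) complete the proof. ∎

The bound in Lemma B.2 does not involve $\mathbb P(G_\tau^c)$. This is why the failure probabilities will only add over the rounds.

**Lemma B.3.** *Let $0\le\tau\le r$ and fix a site $i$. Let $P$ be a projection of rank at most $hL$ determined by $(S_1,\dots,S_\tau,\Pi_\tau,D_i)$. Then*
$$\mathbb P\Big(\sum_{u>\tau}\|Pv_u\|^2>\alpha,\ G_\tau\Big)\le CM^{-23}.$$

*Proof.* For $u>\tau$ and $a\in S_u$, let $v_u^\circ$ be $v_u$ with entry $a$ set to zero. Put
$$\mathcal L_a=\{l:\ |(Pv_u^\circ)_l|>\eta/\sqrt d\ \text{ or }\ P_{ll}>\eta\}.$$
This set is determined by $(S^\circ,\Pi_\tau,D_i)$. Its size is at most $d/\eta^2+hL/\eta\le\epsilon p'$. Let $\phi_u$ be the fraction of $a\in S_u$ with $a\in\mathcal L_a$. Lemma B.2 gives $\mathbb E[\phi_u\mathbf 1_{G_\tau}]\le CM^{-39}$.

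If $a\notin\mathcal L_a$, then $|(Pv_u)_a|\le2\eta/\sqrt d$. Therefore
$$\|Pv_u\|^2=d^{-1/2}\sum_{a\in S_u}(Pv_u)_a\le2\eta+\sqrt{\phi_u}\,\|Pv_u\|,$$
and so $\|Pv_u\|^2\le4\eta+\phi_u$. Since $4L\eta\le\alpha/2$, Markov's inequality gives the bound $(2L/\alpha)\,CM^{-39}\le CM^{-23}$. ∎

### B.5 A site cannot find the informative combinations of its records

**Lemma B.4.** *For all $j$ and $1\le t\le r$,*
$$\mathbb P\big(\|Q_{j,t}\widetilde Z_{j,t}\|_F^2>\delta m,\ G_{t-1}\big)\le CM^{-23}.$$

*Proof.* Let $U=[v_t,\dots,v_L]$, and restrict $U$ and $X_j$ to the coordinates in layers $t,\dots,L$. Call the restricted design $X'$.

*Step 1: removing the conditional mean.* Let $\mathcal K_0$ consist of $S_1,\dots,S_{t-1}$, $y_j$ and the other columns of $X_j$. Given $(\mathcal K_0,U)$, the rows of $X'$ are independent Gaussians with covariance $I+U(T_t-I)U^T$. The mean of $X'$ is $\bar zv_t^T$, where $\bar z\in\mathbb R^m$ is determined by $\mathcal K_0$.

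Choose an orthogonal matrix $O$, determined by $\mathcal K_0$, such that $O\bar z$ is supported on the first coordinate. Let $\mathcal K$ consist of $\mathcal K_0$ and the first row of $OX'$. Let $\Xi$ be the other $m-1$ rows. Then $(\mathcal K,\Xi)$ determines $D_j$.

Given $(\mathcal K,U)$, the matrix $\Xi$ is independent of the other sites. Its density with respect to the standard Gaussian law $\mathsf G$ is $\ell(\Xi U)$, where $\ell$ is the likelihood ratio of $N(0,T_t)^{\otimes(m-1)}$ to $N(0,I)^{\otimes(m-1)}$.

The last $m-1$ rows of $O\widetilde Z_{j,t}$ form $\Xi U$. Its first row has squared norm above $\delta m/4$ with probability at most $4L/(\delta m)\le M^{-100}$. Let $\mathcal E$ be the event in the lemma with this exceptional event removed. Let $Q'$ be $Q_{j,t}O^T$ without its first column. It is a contraction determined by $(\mathcal K,\Pi_{t-1},\Xi)$, and on $\mathcal E$,
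$$\operatorname{rank}Q'\le k,\qquad\|Q'\Xi U\|_F^2\ge\delta m/4.\tag{17}$$

*Step 2: factorization.* Condition on $\mathcal K$. For a value $\pi$ of $\Pi_{t-1}$, put
$$w_\pi(U)=\mathbb P(U\mid\mathcal K)\prod_{i\ne j}\mathbb P(D_i\in A_i(\pi)\mid S),\qquad W_\pi=\sum_Uw_\pi(U)\le1.$$
Discard all $\pi$ with $W_\pi=0$. By (7),
$$\Lambda(\pi,d\Xi)=W_\pi\mathbf 1\{D_j\in A_j(\pi)\}\,\mathsf G(d\Xi)$$
is a probability measure. It is the law of $(\Pi_{t-1},\Xi)$ when $\Xi$ is replaced by independent standard Gaussian noise. Define
$$f_{\pi,\Xi}(U)=\frac{w_\pi(U)}{W_\pi}\,\ell(\Xi U)\,\mathbb P(\mathcal E\mid\mathcal K,U,\pi,\Xi),\qquad F=\sum_Uf_{\pi,\Xi}(U),$$
choosing a version that vanishes unless (17) holds. Then $\mathbb P(\mathcal E\mid\mathcal K)=\int F\,d\Lambda$.

Consider the finitely many projections $P$ onto the joint column span of fewer than $h$ possible values of $U$. Call $(\pi,\Xi)$ *concentrated* if, for one such $P$, the set $\{U:\|PU\|_F^2>\alpha\}$ has $f_{\pi,\Xi}$-mass greater than $F/2$. Otherwise call it *diffuse*.

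For concentrated pairs choose the first such $P$, and for diffuse pairs put $P=0$. This $P$ is determined by $(S_1,\dots,S_{t-1},\Pi_{t-1},D_j)$. After averaging over $\mathcal K$, Lemma B.3 with $\tau=t-1$ shows that concentrated pairs contribute at most
$$2\,\mathbb P(\mathcal E,\ \|PU\|_F^2>\alpha)\le CM^{-23}.$$

*Step 3: diffuse pairs.* Call $(U_1,\dots,U_h)$ *admissible* if $\|P_lU_l\|_F^2\le\alpha$ for every $l$, where $P_l$ projects onto the column span of $U_1,\dots,U_{l-1}$. For a diffuse pair, choosing the $U_l$ successively gives
$$(F/2)^h\le\sum_{\rm admissible}\ \prod_{l=1}^hf_{\pi,\Xi}(U_l).\tag{18}$$

Put $Z=[\Xi U_1,\dots,\Xi U_h]$. Let $\|Z\|_{(k)}$ be the Euclidean norm of its $k$ largest singular values. The same $Q'$ occurs in (17) for every $U_l$. So a term of (18) vanishes unless $Z$ lies in
$$\mathcal B=\{\|Z\|_{(k)}\ge\sqrt{h\delta m}/2\}.$$
We will show that every fixed admissible sequence satisfies
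$$\mathcal I:=\int\mathbf 1_{\mathcal B}(Z)\prod_l\ell(\Xi U_l)\,\mathsf G(d\Xi)\le e^{-ch\delta m}.\tag{19}$$

Let $\Sigma$ be the Gram matrix of $[U_1,\dots,U_h]$. It has unit diagonal and dimension at most $hL$, and
$$\det\Sigma=\prod_l\det(I-U_l^TP_lU_l)\ge(1-\alpha)^h\ge e^{-2\alpha h}.$$
Its eigenvalues $x_i$ therefore satisfy $\sum_i(x_i-1-\log x_i)\le2\alpha h$. Let $H$ be the positive part of $I-\Sigma^{-1}$. For $x\ge1$ we have $x-1-\log x\ge(1-1/x)^2/2$. Thus
$$0\preceq H\preceq I,\qquad\operatorname{tr}H^2\le4\alpha h,\qquad\operatorname{tr}H\le2h\sqrt{\alpha L}.$$

Under $\mathsf G$, the rows of $Z$ are $N(0,\Sigma)$. Let $Z'$ have $m-1$ independent $N(0,I_h\otimes T_t)$ rows. Comparing the Gaussian densities gives
$$\mathcal I=(\det\Sigma)^{-(m-1)/2}\,\mathbb E\Big[\mathbf 1_{\mathcal B}(Z')\,e^{\frac12\operatorname{tr}(Z'(I-\Sigma^{-1})Z'^T)}\Big]\le e^{\alpha hm}\,\mathbb E\Big[\mathbf 1_{\mathcal B}(Z')\,e^{\frac12\operatorname{tr}(Z'HZ'^T)}\Big].$$

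Since $T_t\preceq I$, the quantity $\|Z'\|_{(k)}$ is a 1-Lipschitz function of a standard Gaussian matrix. By (F2) and (6), its mean is at most
$$\sqrt k(\sqrt m+\sqrt{hL})\le2\sqrt{khL}\le\sqrt{h\delta m}/4.$$
By (F1), $\mathbb P(Z'\in\mathcal B)\le e^{-h\delta m/32}$.

Put $\varrho=t_+^{-1/2}>1$. The matrix $H'=\varrho(I_h\otimes T_t)^{1/2}H(I_h\otimes T_t)^{1/2}$ has norm at most $\sqrt{t_+}<1$ and trace at most $\operatorname{tr}H$. Hence
$$\mathbb E\,e^{\frac\varrho2\operatorname{tr}(Z'HZ'^T)}=\det(I-H')^{-(m-1)/2}\le e^{Cm\operatorname{tr}H}.$$
Hölder's inequality now yields
$$\mathcal I\le\exp\big\{hm\big(\alpha+C\sqrt{\alpha L}-(1-1/\varrho)\delta/32\big)\big\}.$$
Since $\sqrt{\alpha L}\le\delta/M$, this proves (19).

The weights $w_\pi(U)/W_\pi$ sum to one, and there are at most $2^B$ transcripts. By Jensen's inequality, (18) and (19),
$$\Big(\int_{\rm diffuse}\frac F2\,d\Lambda\Big)^h\le2^Be^{-ch\delta m}.$$
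By (6), $B/h\le2sM^{-30}$ and $\delta m\ge csM^{-24}$. Diffuse pairs therefore contribute at most $2^{1+B/h}e^{-c\delta m}\le M^{-100}$. ∎

### B.6 Completion of the proof

Lemmas B.1 and B.4 give
$$\mathbb P(G_r^c)\le\mathbb P(G_0^c)+rK_0\cdot CM^{-23}\le CM^{-2}.$$
Apply Lemma B.3 with $\tau=r$ twice. First let $P$ project onto the span of the restriction of $\widehat\beta$ to layer $L$. Then let $P$ project onto the coordinates in $\widehat A$, noting that $|\widehat A|\le h$. Outside an event of probability $CM^{-2}$, both projections satisfy $\|Pv_L\|^2\le\alpha$.

The first bound gives $\|\widehat\beta-\beta\|\ge\sqrt{1-\alpha}\cdot cq_0^r\Gamma e_n$. The second gives $|\widehat A\cap S_L|\le\alpha d<d$. The reduction in Appendix A completes the proof. ∎

## C. Proofs for Section 5

Put $\lambda=\sigma\sqrt{\log p/n}$, so that $e_n=\sqrt s\,\lambda$. Each site rounds its gradient to within $\lambda/(Kp)$ per entry. With probability at least $1-2/p$, $\|\mathbf X^T\varepsilon/n\|_\infty\le2\lambda$. On this event,
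$$g(x)=\widehat\Sigma(x-\beta)+w(x),\qquad\|w(x)\|_\infty\le3\lambda.\tag{20}$$

The entries of the vectors $\mathbf X_j^T\varepsilon_j/n$ have total variance at most $p\sigma^2/n$. So all of them have magnitude at most $p\lambda$ with probability at least $1-1/p$. The arguments below show inductively that every queried point satisfies $\|x-\beta\|_0\le s\log p$ and $\|x-\beta\|\le C\Gamma e_n$. The transmitted entries are then at most $C\Gamma p\lambda$ in magnitude, and $O(\log(Kp\Gamma))$ bits per entry suffice.

**Proof of Theorem 5.1.** *Part 1.* Consider one execution of step 2. Put $u_t=x_t-\beta$ and $J=J_{r_0}\cup A^0$. For large $p$, $|J|\le4sA^{r_0}\le s\log p$. On $\mathbb R^J$,
$$u_{t+1}=2qHu_t-q^2u_{t-1}+(1+q)^2\Delta_t,$$
where
$$2qH=(1+q^2)I-(1+q)^2\widehat\Sigma_{JJ},\qquad\Delta_t=(g_t)_{J\setminus J_{t+1}}-w(x_t)_J.$$
Since $(1+q)^2/\kappa=(1-q)^2$, Assumption 1 gives $\|H\|\le1$.

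The set $J\setminus J_{t+1}$ has at most $2sA^{r_0-t-1}$ elements. If it is nonempty, each entry of $|g_t|$ on it is at most each of the $sA^{r_0-t}$ entries just selected. Thus $\|(g_t)_{J\setminus J_{t+1}}\|\le\sqrt{2/A}\,\|(g_t)_J\|$, and (20) gives
$$\|\Delta_t\|\le\sqrt{2/A}\,\|u_t\|+6\lambda\sqrt{|J|}.$$

Let $\mathsf U_t$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$. They satisfy $|\mathsf U_t|\le t+1$ on $[-1,1]$. Solving the recursion gives
$$u_t=\big(q^t\mathsf U_t(H)-q^{t+1}\mathsf U_{t-1}(H)\big)u_0+(1+q)^2\sum_{i<t}q^{t-1-i}\mathsf U_{t-1-i}(H)\Delta_i.$$
Since $(1+q)^2\sum_{i\ge0}(i+1)q^i=\kappa$,
$$\|u_t\|\le(2t+1)q^t\|u_0\|+\kappa\max_{i<t}\|\Delta_i\|.$$

Put $C_q=\sup_t(2t+1)q^t$, and require $\kappa\sqrt{2/A}\le1/2$. Then $\max_t\|u_t\|\le2C_q\|u_0\|+12\kappa\lambda\sqrt{|J|}$, and hence
$$\|u_{r_0}\|\le\big\{(2r_0+1)q^{r_0}+2C_q\kappa\sqrt{2/A}\big\}\|u_0\|+Ce_n.$$
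Choose $r_0$, and then $A$, so that the expression in braces is at most $q_1^{r_0}/2$. The $\ell_0$ projection at most doubles the distance to $\beta$. Each pass through steps 2 and 3 therefore multiplies the error by at most $q_1^{r_0}$ and adds at most $Ce_n$. Iterating $\lfloor r/r_0\rfloor$ times proves part 1.

*Part 2.* Let $\beta^{ol}$ be the least squares estimator supported on $A^0$, and put $\xi=\mathbf X^T(Y-\mathbf X\beta^{ol})/n$. Then $\xi_{A^0}=0$. By Gaussian tail bounds, with probability at least $1-4/p$,
$$\|\xi\|_\infty\le2\lambda,\qquad\|\beta^{ol}-\beta\|_\infty\le2\sqrt\kappa\,\lambda.$$

After $O(\log\Gamma)$ rounds, part 1 shows that $u=x-\beta^{ol}$ has norm at most $C'\sqrt s\lambda$, where $C'$ does not depend on $D$. Take $D\ge\max(C'+3,\,8\kappa)$. Take the constant in the signal condition to be at least $D^2+2\sqrt\kappa$, so that $|\beta_i^{ol}|\ge D^2\lambda$ on $A^0$. At the start of step 4,
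$$\|u\|_0\le2s,\qquad\|u\|\le(D-3)\sqrt s\,\lambda.\tag{21}$$

Write $x-g(x)=\beta^{ol}+v+\xi$, where $v$ is $(I-\widehat\Sigma)u$ minus the rounding error. Under (21), every set $J$ with $|J|\le2s$ satisfies
$$\|v_J\|\le(1-1/\kappa)\|u\|+\lambda/\sqrt p.$$
In particular, fewer than $s$ coordinates have $|v_i|>(D-2)\lambda$. Only such coordinates can be wrongly kept or wrongly removed.

Let $u^+$ be the next error. A wrongly kept coordinate has $|u_i^+|\le|v_i|+2\lambda$. A wrongly removed coordinate has $|\beta_i^{ol}+v_i|\le|\beta_i^{ol}|/D$. In all cases, $|u_i^+|\le|v_i|D/(D-2)$. Hence $\|u^+\|_0\le2s$ and
$$\|u^+\|\le\Big(1-\frac1{2\kappa}\Big)\|u\|+\lambda.$$
This preserves (21). After $O(\log(2s))$ rounds, $\|u\|\le(2\kappa+1)\lambda$. From then on $\|v\|_\infty\le(D-2)\lambda$, so every later iterate has support $A^0$. ∎

**Proof of Proposition 5.2.** Take $m_1=\lceil C'\nu^2s\log p\rceil$ with $C'=C'(\kappa)$ large. Apply (F2) to $[\Phi_1,\dots,\Phi_K]$ on the span of each set of at most $3s$ columns of $\mathbf X$. With probability at least $1-C/p$,
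$$\|(\widetilde\Sigma-\widehat\Sigma)_{JJ}\|\le\frac1{4\kappa\nu}\qquad\text{for all }|J|\le3s.$$
The entries of the sketches have total variance at most $p$. Rounding them to $O(\log(Kp\Gamma))$ bits therefore changes $\widetilde\Sigma$ by an arbitrarily small inverse polynomial, with probability at least $1-1/p$. We include this change in the bound above.

Let $u$ and $u^+$ be successive errors. Comparing the minimizer with the feasible point $\beta$ and using (20) gives
$$\frac{\|u^+\|^2}{4\kappa}\le\tfrac12(u^+)^T\widetilde\Sigma u^+\le\big\langle(\widetilde\Sigma-\widehat\Sigma)u-w(x),\,u^+\big\rangle\le\Big(\frac{\|u\|}{4\kappa\nu}+3\sqrt2\,e_n\Big)\|u^+\|.$$
Thus $\|u^+\|\le\|u\|/\nu+17\kappa e_n$. Iterating proves the claim. ∎

**Proof of Corollary 5.3.** For part 1, use Theorem 5.1 with $q_1=q^{1/(1+\gamma)}$, and Theorem 4.1 with $q_0=q^{(1-\gamma/2)/(1-\gamma)}$.

For part 2, Theorem 5.1 gives both $O(\log s)$ upper bounds. Proposition 5.2 with $\nu=s^{\gamma/3}$ gives the constant bound.

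For the lower bounds, put $\Gamma'=s^{\gamma/200}\le\Gamma$. For large $p$, condition (3) holds with $\Gamma'$ in place of $\Gamma$, and every instance for $\Gamma'$ is an instance for $\Gamma$. Apply Theorem 4.1 with $q_0=q^2$ and
$$r=\Big\lfloor\frac{\log\Gamma'}{4\log(1/q)}\Big\rfloor=\Big\lfloor\frac{\gamma\log s}{800\log(1/q)}\Big\rfloor.$$
Then $q_0^r\Gamma'\ge\sqrt{\Gamma'}\to\infty$. The hard instance therefore meets the signal condition of Theorem 5.1, and its estimation error is not $O(e_n)$.

A selected set with more than $s$ elements cannot equal $A^0$, so it may be replaced by the empty set before applying the theorem. Support recovery thus also fails with probability tending to one. ∎
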